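# Non-convex optimal control with a reachable target in one dimension: Oscillating layers and exponentially many local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many minima the control landscape of an $H^1$-regularized elliptic tracking problem contains when the regularization parameter $\lambda$ is small. We work on an interval, with fixed smooth data and a control that enters through a function $g(u)$. Suppose that the target is reached by a regular control and that, at one endpoint, $g$ takes the required value more than once. Under mild conditions on the roots of $g$ at the endpoint values, we prove that there are at least $\exp(c\lambda^{-1/6})$ local minima, separated in $L^2$ by a fixed distance. Their costs are of order $\lambda^{2/3}$, whereas the optimal cost is $O(\lambda^{5/6})$. The exponent $1/6$ is sharp for separated minima if the equation is linear in the state and $g$ is a polynomial without spurious wells. The main tool is a pointwise inequality for a sixth-order Hamiltonian system, which replaces all nondegeneracy assumptions on its connecting orbits.

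**Keywords:** non-convex optimal control, control landscape, local minima, transition layers

**MSC Classification:** 49K15, 34C37, 34E15

## 1 Introduction

### 1.1 Motivations

Du, Liu, Zhang and Zheng [6] propose to solve a non-convex elliptic control problem by computing its control landscape, the network of its saddle points and minima, and then choosing among the minima. Their one-dimensional experiment finds two minima for $\lambda=0.02$, six for $\lambda=0.005$, and many for $\lambda=0.0005$. This raises a question that governs the cost of any such method: *how fast does the number of minima grow as $\lambda\to0$?*

The multiplicity results we know for smooth tracking problems are qualitative. Pighin [12] constructs targets with two global minimizers, and targets with non-global local minimizers. Christof and Hafemeyer [4] show that a non-affine, weakly continuous control-to-state map yields nonuniqueness for some data. We know of no growth law for fixed data.

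The closest methods come from pattern formation, where layers with oscillating tails can lock at discrete distances [7]. Variational versions of this mechanism that avoid transversality assumptions are due to Buffoni and Séré [2], to Kalies, VanderVorst and Kwapisz [8, 9] and, for the FitzHugh–Nagumo system, to Chen and Séré [3]. Van den Berg and Vandervorst [1] obtain exponentially many stable states of fourth-order equations on long intervals.

Those works concern saddle-foci in a four-dimensional phase space. Our optimality system is six-dimensional and has real as well as complex eigenvalues, which creates two obstacles. A tail might follow the real direction and not oscillate at all. Also, a loop of minimizing layers might carry the phase of the tail around a full turn, so that neighbouring layers could slide together. We exclude both.

### 1.2 Non-convex optimal control model

We consider the following one-dimensional case of the model in [6]:
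$$\min_{u\in H_0^1(0,1)}\hat J(u):=\frac12\|y-y_d\|_{L^2}^2+\frac\lambda2\|u\|_{H^1}^2,\tag{1}$$
$$-y''+d(x,y)=g(u)\ \text{ in }(0,1),\qquad y(0)=y(1)=0.\tag{2}$$
The source that produces the target is $f:=-y_d''+d(\cdot,y_d)$. We call the target *reachable* if $f=g(\bar u)$ for some $\bar u\in C^1[0,1]$ with $g'(\bar u)\neq0$ everywhere. The function $\bar u$ need not vanish at the endpoints.

We count only minima that are visibly different. For $\eta>0$, let $\mathcal N_\eta(\lambda)$ be the supremum of the cardinalities of sets of local minima of $\hat J$ whose pairwise $L^2(0,1)$ distances are at least $\eta$.

### 1.3 Contributions of the work

The precise hypotheses are Assumptions A–C in Section 2.

- Let the data be smooth and the target reachable. At both endpoints, let $g-f(x)$ have only simple roots and stay away from zero at infinity, and let there be at least two roots at $x=0$. We prove that $\mathcal N_\eta(\lambda)\ge\exp(c\lambda^{-1/6})$ for some $\eta>0$ and all small $\lambda$ (Theorem 5.1). Each minimum counted costs at least $c\lambda^{-1/6}$ times the optimal value.

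- Let $d$ be linear in $y$. Let $g$ be a polynomial of degree at least two, with nondegenerate critical points, whose local maxima lie above the range of $f$ and whose local minima lie below it. We prove that every local minimum has cost $O(\lambda^{2/3})$ (Theorem 5.2). When both sets of hypotheses hold, $\log\mathcal N_\eta(\lambda)\asymp\lambda^{-1/6}$ for each small $\eta$.

- We prove that the minimizing layers of the limit problem satisfy a pointwise inequality (Theorem 3.2). It forces their tails to oscillate with a globally defined real phase (Theorem 3.4). No uniqueness or isolation of layers is needed, and $g$ need only be $C^2$.

Section 2 constructs the layers and Section 3 studies their tails. Section 4 assembles them into local minima, which are counted in Section 5. Examples and remarks close the paper.

## 2 Analysis of the rescaled problem

**Assumption A.** $d\in C^2([0,1]\times\mathbb R)$ with $d_y\ge0$, $g\in C^2(\mathbb R)$, and $y_d\in C^3[0,1]$ with $y_d(0)=y_d(1)=0$.

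**Assumption B.**
(i) The target is reachable, by a function $\bar u$.
(ii) For $x\in\{0,1\}$, all roots of $g-f(x)$ are simple and $\liminf_{|s|\to\infty}|g(s)-f(x)|>0$.
(iii) The function $g-f(0)$ has at least two roots.

**Assumption C.** $d(x,y)=d_0(x)y$, and $g$ is a polynomial of degree at least two with $(g(s)-f(x))g''(s)<0$ for all $x\in[0,1]$ and all real $s$ such that $g'(s)=0$.

Assumptions A and B are in force through Section 5.1. Assumption C is used only for the upper bound. The letters $c,C$ denote positive constants independent of $\lambda$.

### 2.1 Rescaling and local estimates

Put $\varepsilon=\lambda^{1/6}$, $\ell=1/\varepsilon$, $t=x/\varepsilon$ and $y-y_d=\varepsilon^2w(t)$. Then $w(0)=w(\ell)=0$ and $\hat J=\varepsilon^5E_\varepsilon([0,\ell])$, where
$$-w''+D(t,w)=g(u)-f(\varepsilon t),\qquad E_\varepsilon(I)=\frac12\int_I(u'^2+\varepsilon^2u^2+w^2)\,dt,\tag{3}$$
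and $D(t,w)=d(x,y_d+\varepsilon^2w)-d(x,y_d)$. The controls in our construction are uniformly bounded, hence so are their states $y$. Therefore
$$|D|\le C\varepsilon^2|w|,\qquad 0\le D_w\le C\varepsilon^2.\tag{4}$$
The adjoint state and the first variation are given by
$$-p''+D_wp=w,\quad p(0)=p(\ell)=0,\qquad E_\varepsilon'(u)v=\int_0^\ell\big(u'v'+\varepsilon^2uv+pg'(u)v\big).\tag{5}$$

A *trajectory* is a solution $(u,w)\in H^1_{\rm loc}\times C^2$ of the equation in (3) on an interval. Two trajectories can be joined at a point where their vectors $X=(u,w,w')$ agree. Freezing the data at $x=0$ gives the *limit problem*
$$-w''=h(u),\qquad h:=g-f(0),\tag{6}$$
with energy $E_0$. The set $Z=h^{-1}(0)$ is finite. Everything below has a mirror image at $x=1$.

A *branch* $b$ is either $\bar u$ or a local solution of $g(b)=f$ through one of the roots at $x=0$ or $x=1$. The deviation from it is $z=(u-b(\varepsilon t),w,w')$. A trajectory *rests* if $z=0$, and its energy density is then $O(\varepsilon^2)$.

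Fix $r_0>0$ so that $g'\ne0$ within distance $2r_0$ of each branch and distinct points of $Z\cup\{0\}$ are at least $10r_0$ apart, and likewise at $x=1$.

**Lemma 2.1.** *Let $I$ be a unit interval and $\varepsilon$ small. Statements (a) and (b) hold for (3), and also for (6) with $\varepsilon=0$.*

*(a) If a trajectory satisfies $|u-b|\le r_0$ on $I$, then $\sup_I|z|\le C(E_\varepsilon(I)^{1/2}+\varepsilon)$.*

*(b) For small $\rho$, any two values of $z$ of norm at most $\rho$ are joined on $I$ by a trajectory with $|z|\le C\rho$ and $E_\varepsilon(I)\le C(\rho^2+\varepsilon^2)$.*

*(c) There is $e_0>0$ with the following property. If $E_0(I)\le e_0$ and $|w''+h(u)|\le\gamma\le e_0$ on $I$, then for a unique $a\in Z$,*
$$\sup_I|X-(a,0,0)|\le C(E_0(I)^{1/2}+\gamma)\le r_0.$$

*Proof.* (a) Testing (3) with a nonnegative bump function gives a point where $|g(u)-f|\le C\|w\|_{L^2(I)}$. A bound of the same form holds there for $|u-b|$. The oscillation of $u-b$ is at most $\|u'\|_{L^2(I)}+C\varepsilon$, so $u-b$ is controlled on $I$. Now (3) and (4) control $w''$ in $L^2(I)$, and interpolation controls $w$ and $w'$.

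(b) The end values of $z$ determine those of $w''$, which are $O(\rho)$. Take for $w$ the quintic Hermite interpolant, and recover $u$ from (3) with the local inverse of $g$.

(c) Argue as in (a). By B(ii), $\operatorname{dist}(s,Z)\le C|h(s)|$ whenever $|h(s)|$ is small. ∎

We refer to the use of (b) as *steering*.

### 2.2 Existence and compactness of layers

For $a,b\in Z$, a *path* from $a$ to $b$ is a solution of (6) on $\mathbb R$ with $X(-\infty)=(a,0,0)$ and $X(+\infty)=(b,0,0)$. If $h(0)\ne0$ we also allow the starting symbol $a=\partial$. Such a path is defined on $[0,\infty)$ and has $u(0)=w(0)=0$. Let $\sigma(a,b)$ be the infimum of $E_0$ over paths from $a$ to $b$.

This infimum is finite. Let $u$ move to $b$ on $[0,1]$, and solve (6) with $w(0)=w'(0)=0$. Continue $w$ by its tangent line at $t=1$ times a cutoff of width $S$. Then $w''=O(1/S)$, so for large $S$ we can recover $u$ near $b$ from (6).

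Steering gives the triangle inequality for $\sigma$. Lemma 2.1(c) gives $\sigma(a,b)\ge e_0$ for $a\ne b$. Call a pair $a\neq b$ an *edge* if
$$\sigma(a,b)<\sigma(a,a')+\sigma(a',b)\quad\text{for all }a'\in Z\setminus\{a,b\}.$$
A pair of distinct symbols that is not an edge splits into two pairs, each with $\sigma$ smaller by at least $e_0$. By induction, any $a$ is joined to any $b\in Z$ by a walk along edges. Edges within $Z$ can be reversed by $t\mapsto-t$.

A minimizing path for an edge is called a *layer*. It is a *boundary layer* if $a=\partial$ and an *interior layer* otherwise. The set $\mathcal M(a,b)$ of layers carries the topology of uniform convergence of $X$.

**Lemma 2.2.** *Let $(a,b)$ be an edge. Let $(u_j,w_j)$ satisfy the end conditions of a path from $a$ to $b$, with $\sup|w_j''+h(u_j)|\to0$ and $\limsup E_0\le\sigma(a,b)$. Then a subsequence converges uniformly to a layer, after translations if $a\ne\partial$. In particular, $\mathcal M(a,b)$ is nonempty and compact, modulo translations if $a\ne\partial$.*

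*Proof.* We use the usual concentration argument. Call $[n,n+1]$ heavy if its energy exceeds $e_0$. The number of heavy intervals is bounded, and $[0,1]$ is heavy if $a=\partial$. Every other interval has a label in $Z$ by Lemma 2.1(c), and adjacent labels agree. Each point is within bounded distance of a labelled interval, so $X_j$ is uniformly bounded.

Along a subsequence, the heavy intervals form finitely many clusters of bounded diameter whose mutual distances diverge. Take a locally uniform limit around each cluster. By Lemma 2.1(c) and lower semicontinuity, this gives consecutive paths leading from $a$ to $b$, of total energy at most $\sigma(a,b)$.

By the triangle inequality and the definition of an edge, none of their end states lies outside $\{a,b\}$. So one of these paths goes from $a$ to $b$. It is a minimizer and carries all the limiting energy. Thus the energy of $(u_j,w_j)$ far from that cluster is small, and Lemma 2.1(c) makes the convergence uniform. ∎

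## 3 Oscillation of layers

### 3.1 Optimality system and a pointwise inequality

Near $a\in Z$ we write $Y=(u-a,u',w,w',p,p')$.

**Lemma 3.1.** *(a) Suppose that $|u-a|\le2r_0$, $|u''-ph'(u)|\le\delta$ and $|p''+w|\le\delta|p|$ on a unit interval, with $\delta$ small. Then $\sup|Y|\le C(\sup|X-(a,0,0)|+\delta)$ there.*

*(b) Each layer has a unique function $p$ with*
$$u''=ph'(u),\qquad p''=-w,\qquad p''''=h(u).\tag{7}$$
*We have $Y\to0$ at each infinite end, and $p(0)=0$ for boundary layers. The function $Y$ depends continuously on the layer, locally uniformly in $t$.*

*Proof.* (a) Test the equation for $u$ with bump functions in the first and last thirds of the interval. Since $h'(u)$ stays away from zero, each of these thirds contains a point where $|p|\le C(\sup|u-a|+\delta)$. The equation for $p$ then bounds $p$ and $p'$. The bounds for $u''$ and $u'$ follow.

(b) A compactly supported variation $v$ produces a path with the same ends if $\int t^j(h(u+v)-h(u))=0$ for $j=0,1$. For a boundary layer only $j=1$ is required. These constraints have independent differentials, because $h'(u)\ne0$ in the tail.

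Let $-p_0''=w$ with $p_0(0)=0$. On the constraint set, integration by parts shows that the energy changes by $\int(u'v'+p_0h'(u)v)+O(\|v\|_{H^1}^2)$. The multiplier rule gives (7) with $p=p_0+c_0+c_1t$, where $c_0=0$ for a boundary layer.

The first equation in (7) determines $p$ in the tail, and the second determines it everywhere. Part (a) gives $Y\to0$. Along a convergent sequence of layers, (a) and (7) give local bounds on $Y$, and uniqueness identifies every limit. ∎

System (7) conserves
$$H=\tfrac12u'^2-ph(u)-p'w'-\tfrac12w^2,$$
so $H=0$ on every layer. Equivalently,
$$M:=ph(u)-\tfrac12u'^2=p'p'''-\tfrac12p''^2,\qquad\text{and hence}\qquad M'=p'h(u).\tag{8}$$
The following estimate is reminiscent of Modica's gradient bound [11], although it bounds $u'^2$ from below.

**Theorem 3.2.** *Every layer satisfies $p\,h(u)\le\frac12u'^2$. Moreover, $u'\ne0$ at every point where $u\in Z$.*

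*Proof.* On a component of $\{M>0\}$, (8) gives $ph(u)>0$ and $p'\ne0$. So $M'$ has the constant sign of $pp'$. If we move in the direction in which $|p|$ increases, then $M$ increases too. The component therefore reaches an end of the domain, with $|p|$ increasing all the way. This is impossible, because $p$ tends to zero at both ends. Hence $M\le0$.

Suppose that $u(t_0)\in Z$ and $u'(t_0)=0$. Then $t_0$ is an interior point and $M(t_0)=0$. On a small one-sided neighbourhood of $t_0$ where $p\ne0$, the equation $u''=ph'(u)$ shows that $h(u)$ has the sign of $p$. We claim that $(t-t_0)pp'>0$ on one side of $t_0$.

This is clear if $p'(t_0)\ne0$. Otherwise (8) gives $p''(t_0)=0$, and the claim is again clear if $p'''(t_0)\ne0$. In the remaining case $p(t_0)\ne0$, because the layer is not an equilibrium of (7). Then $p''''=h(u)$ has the sign of $p$ near $t_0$, and the claim follows.

On that side $(t-t_0)M'>0$, so $M>0$ there. This is a contradiction. ∎

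### 3.2 Tails and phases

For $a\in Z$ set
$$q=h'(a),\qquad\kappa=|q|^{1/3},\qquad\mu=\kappa e^{\mathrm i\pi/3}=\nu+\mathrm i\omega,$$
so that $\kappa=2\nu$. With $v=u-a$, the linearization $Y'=AY$ of (7) reads $v''=qp$, $p''''=qv$. Its eigenvalues are $\pm\kappa,\pm\mu,\pm\bar\mu$.

The linear system conserves the quadratic part $H_2$ of $H$, so only pairs of opposite eigenvalues contribute to $H_2$. If $v''=\mu^2v$, then $p=\mu^2v/q$ and $H_2=\frac32(v'^2-\mu^2v^2)$. It follows that
$$H_2=-3\operatorname{Re}(\mu^2\alpha\beta)\quad\text{for}\quad v=\operatorname{Re}(\alpha e^{-\mu t})+\operatorname{Re}(\beta e^{\mu t}).\tag{9}$$

Let $\xi$ be the eigencoordinate of $-\mu$, normalized to equal $\alpha e^{-\mu t}$ on the solution in (9). Let $\xi_*$ be the eigencoordinate of $-\kappa$.

**Lemma 3.3.** *Given $C_0$, there is $\rho_1>0$ with the following property. If $|Y|\le\rho_1$ and $|Y'-AY|\le C_0|Y|^2+\delta$ on $[0,T]$, with $0\le\delta\le1$, then*
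$$|Y(t)|\le C\big(e^{-3\nu t/4}+e^{-3\nu(T-t)/4}+\delta\big).\tag{10}$$
*For $0\le S\le t\le T/2+1$ in this interval,*
$$|e^{\mu t}\xi(t)-e^{\mu S}\xi(S)|\le C(e^{-\nu S/2}+\delta e^{\nu t}),\qquad|\xi_*(t)|\le C(e^{-3\nu t/2}+\delta).\tag{11}$$
*The constant $C$ is independent of $T$ and $\delta$.*

*Proof.* Integrating the stable coordinates forward and the unstable ones backward gives
$$|Y(t)|\le C(e^{-\nu t}+e^{-\nu(T-t)})+C\int_0^Te^{-\nu|t-s|}(\rho_1|Y(s)|+\delta)\,ds.$$
Let $\Theta$ be the bracket in (10). Its convolution with $e^{-\nu|t|}$ is at most $8\Theta/\nu$. For small $\rho_1$ we can therefore absorb the term containing $\sup|Y|/\Theta$, which proves (10).

For $t\le T/2+1$ we now have $|Y'-AY|\le C(e^{-3\nu t/2}+\delta)$. Integrating the equations for $\xi$ and $\xi_*$ gives (11). ∎

**Theorem 3.4.** *For each edge $(a,b)$ there are continuous functions $\alpha:\mathcal M(a,b)\to\mathbb C\setminus\{0\}$ and $\tau^+:\mathcal M(a,b)\to\mathbb R$ such that, with the constants of $b$,*
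$$u-b=\operatorname{Re}(\alpha e^{-\mu t})+O(e^{-3\nu t/2})\quad(t\to+\infty),\qquad\alpha=|\alpha|e^{\mathrm i\omega\tau^+}.\tag{12}$$
*The corresponding expansion holds for all of $Y$, locally uniformly in the layer.*

*For interior layers we have likewise, with the constants of $a$,*
$$u-a=\operatorname{Re}(\beta e^{\mu t})+O(e^{3\nu t/2})\quad(t\to-\infty),\qquad\beta=|\beta|e^{-\mathrm i\omega\tau^-}\ne0.$$
*Translating an interior layer by $s$ adds $s$ to $\tau^\pm$.*

*Proof.* **Part I: The tail oscillates.** Apply Lemma 3.3 in the tail, with $\delta=0$ and $T\to\infty$. By (11), $e^{\mu t}\xi(t)$ converges at the rate $e^{-\nu t/2}$, locally uniformly in the layer. Its limit $\alpha$ is therefore continuous. The unstable coordinates, integrated from $+\infty$, are $O(e^{-3\nu t/2})$. This gives the expansion.

Suppose that $\alpha=0$. Then the nonlinear terms are $O(e^{-3\nu t})$. Integrating again shows that $\xi_*=\gamma e^{-\kappa t}+O(e^{-3\nu t})$ for some $\gamma$, and that all other coordinates are $O(e^{-3\nu t})$.

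Here $\gamma\ne0$, because $Y\ne0$ and $|Y|'\ge-(2\nu+o(1))|Y|$ in the Euclidean norm of the eigencoordinates. Thus $p^{(j)}\sim\gamma_1(-\kappa)^je^{-\kappa t}$ for $0\le j\le3$, with $\gamma_1\ne0$. By (8),
$$M\sim\tfrac12\gamma_1^2\kappa^4e^{-2\kappa t}>0,$$
which contradicts Theorem 3.2.

**Part II: The phase has a continuous real lift.** We count crossings, a device borrowed from [9]. By Theorem 3.2 and Part I, the zeros of $u-b$ are simple and infinite in number. They are bounded below, so they form a sequence $t_1<t_2<\cdots$. Each $t_n$ is continuous on $\mathcal M(a,b)$, because convergence of layers is both uniform and locally $C^1$.

Near a given layer, $e^{\nu t}(u-b)/|\alpha|$ approaches $\cos(\omega t-\arg\alpha)$ in $C^1$, uniformly as $t\to\infty$. So the zeros with $n\ge n_0$ correspond one to one to consecutive zeros of this cosine, with $n_0$ locally fixed. Hence
$$\tau:=\lim_{n\to\infty}(t_n-n\pi/\omega)$$
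exists. It equals the zero of the cosine nearest to $t_{n_0}$, minus $n_0\pi/\omega$, and is therefore continuous. It also commutes with translations.

We have $\omega\tau-\arg\alpha\equiv\pm\pi/2\pmod{2\pi}$, with a sign that is locally constant and invariant under translations. Set $\tau^+=\tau\mp\pi/(2\omega)$. Time reversal gives the statements at $-\infty$. ∎

## 4 Construction of local minima

### 4.1 Admissible chains

The *centre* $\tau^0(m)$ of a layer $m$ is $\tau^-(m)$ if $m$ is interior and $0$ otherwise. By Lemma 2.2 and Theorem 3.4, the layers with centre $0$ form a compact set. The *window* $W(m)$ is $[\tau^0-R,\tau^0+R]$ for an interior layer and $[0,R]$ for a boundary layer.

We fix first $r$ small and then $R$ large, so that
$$|X_m(t)-X_m(\pm\infty)|\le r/4\quad\text{if }\pm(t-\tau^0(m))\ge R-1.\tag{13}$$
We also require, for layers $m,\tilde m$ of the same edge and all the frequencies $\omega$,
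$$|u_m-u_{\tilde m}|\le2r\text{ on }W(m)\quad\Longrightarrow\quad|\tau^\pm(m)-\tau^\pm(\tilde m)|\le\min\{1,1/(8\omega)\}.\tag{14}$$

Property (14) holds for all small $r$ and large $R$. Otherwise take counterexamples with $r_j\to0$, $R_j\to\infty$, $\tau^0(m_j)=0$ and $m_j\to m$. Then $u_{\tilde m_j}\to u_m$ locally uniformly. As $u_m$ is not constant, the centres of $\tilde m_j$ are bounded. So $\tilde m_j\to m$, which contradicts the continuity of $\tau^\pm$. The further smallness conditions on $r$ below depend only on the data.

Assume for now that $g(0)\notin\{f(0),f(1)\}$. Part V below removes this restriction.

Choose a walk $\partial=a_{-1},a_0,\dots,a_N=\bar u(0)$ along edges, with $N\ge1$. By B(iii) we can go back and forth along an edge, so all large $N$ of one parity are available. Choose an integer $k$ and a *word* $(k_1,\dots,k_N)\in\{k,2k\}^N$, and suppose that
$$\varepsilon Nk^2\le\delta:=e^{-k^2}.\tag{15}$$

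A *chain* consists of layers $m_i\in\mathcal M(a_{i-1},a_i)$, $0\le i\le N$, with windows $W_i$. Its *phases* are
$$\theta_i=\omega_i\big(\tau^-(m_i)-\tau^+(m_{i-1})\big)-\frac\pi6-2\pi k_i,\qquad1\le i\le N,$$
where $\omega_i$ is the frequency of $a_{i-1}$. The *gap* $G_i$ is the interval between $W_{i-1}$ and $W_i$. It carries the branch through $a_{i-1}$.

We place a mirrored chain at $t=\ell$, using one fixed walk to $\bar u(1)$ and all letters equal to $k$. The *central gap* $G_{N+1}$ between the two chains carries the branch $\bar u$. We write the arguments for the left chain only, since those for the right chain are identical.

A control $u\in H_0^1(0,\ell)$ is *admissible* if there are two such chains satisfying:

- (C1) $|\theta_i|\le1$ for every phase;
- (C2) $|u-u_{m_i}|\le r$ on every window $W_i$;
- (C3) $|u-b|\le r_0$ on every gap, and $|z|\le r$ at its endpoints.

Under (C1), $|G_i|=2\pi k_i/\omega_i+O(1)$ for $i\le N$. By (15), $\varepsilon t=O(\delta)$ on the left chain and on the first $2k^2$ units of the central gap.

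### 4.2 Local minimality

**Theorem 4.1.** *Under Assumptions A and B, let $k$ be sufficiently large and let (15) hold. For every word, $E_\varepsilon$ attains its minimum on the admissible set. Each minimizer is a local minimum in $H_0^1(0,\ell)$ and satisfies $cN\le E_\varepsilon\le CN$. Its energy on every unit interval is at most $C$.*

*Proof.* Throughout, $o(1)$ refers to $k\to\infty$, uniformly in $\varepsilon$, $N$, the word and the index $i$.

To obtain an admissible control, choose chains with zero phases. On $W_i$ take $u=u_{m_i}$ and solve (3) with the initial values of $m_i$, so that $X=X_{m_i}+o(1)$. In each gap, steer to rest, wait, and steer to the next window. The result has $w(0)=w(\ell)=0$, so $w$ is the state of $u$.

The chains satisfying (C1) form a compact set. Weak $H^1$ convergence of controls implies uniform convergence of $X$, which preserves (C2) and (C3). Hence a minimizer $u$ exists. Let $(m_i)$ be a chain for it.

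**Part I: Estimates in the gaps.** Replace the trajectory in one gap by steering, resting and steering. This is admissible for small $r$, so the energy of $u$ in that gap is at most $C(r^2+\varepsilon)$. Lemma 2.1(a) gives
$$|z|\le C_1r<r_0/2\quad\text{on every gap},\tag{16}$$
with $C_1$ independent of $r$ and $R$.

By the pigeonhole principle and the same lemma, the middle third of $G_i$ contains a point $s_i$ with $|z(s_i)|=o(1)$. We choose $s_{N+1}$ in the same way, at a distance between $k$ and $2k$ from $W_N$. Put $s_0=0$.

**Part II: Each transition is close to a layer.** Fix $R'>R$, and modify the trajectory on $[s_i,s_{i+1}]$ as follows. Use the control $u_{m_i}$ within distance $R'$ of its centre, as in the construction above. Rest elsewhere, except for steering at the junctions. This is admissible by (13).

The energy of the new piece is at most $\sigma(a_{i-1},a_i)+o(1)$ plus a term that vanishes as $R'\to\infty$. By minimality,
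$$E_\varepsilon([s_i,s_{i+1}])\le\sigma(a_{i-1},a_i)+o(1).$$
With Part I this gives both upper bounds on the energy. The lower bound holds because $u$ oscillates by at least $8r_0$ on each interior window.

Extend the minimizer beyond $[s_i,s_{i+1}]$ by steering to rest in the limit problem (only to the right if $i=0$). Lemma 2.2 gives a layer $\tilde m_i$ of the same edge with
$$\sup_{[s_i,s_{i+1}]}|X-X_{\tilde m_i}|=o(1).\tag{17}$$
By (C2) and (14), the centres of $m_i$ and $\tilde m_i$ differ by at most $1$. The phases of the new chain satisfy $|\tilde\theta_i-\theta_i|\le1/4$. By (13) and (17), $|z|\le r/4+o(1)$ at the endpoints of the gaps. Thus all inequalities in (C3) are strict.

Small variations supported inside a gap are therefore admissible, and $u''=pg'(u)+\varepsilon^2u$ in every gap. On $G_1,\dots,G_N$ and on the first $2k^2$ units of $G_{N+1}$, Lemma 3.1(a) and (16) give, for small $r$,
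$$|Y|\le\rho_1,\qquad|Y'-AY|\le C_0|Y|^2+C\delta.\tag{18}$$
By (5), $p$ and $p'$ are also bounded on the windows.

**Part III: The force between two layers.** Fix $1\le i\le N$ and shift time so that $G_i=[0,T]$. Let $\alpha=\alpha(\tilde m_{i-1})$ and $\beta=\beta(\tilde m_i)$ in this time coordinate. Compactness and Theorem 3.4 give $|\alpha|\asymp1$ and $|\beta|\asymp e^{-\nu T}$.

For fixed $S$, we have $Y-Y_{\tilde m_{i-1}}\to0$ on $[0,S]$. Indeed, by (17) and (18), subsequential limits of the two functions solve (7) with the same $u$, and so coincide.

Apply (11) to both functions, and let first $k$ and then $S$ tend to infinity. For $|t-T/2|\le1$ we obtain
$$\xi(t)=(\alpha+o(1))e^{-\mu t},\qquad\xi_*(t)=o(e^{-\nu T/2}).$$
The unstable coordinates are treated in the same way from $t=T$. So near the midpoint $Y$ differs from the linear solution in (9) by $o(e^{-\nu T/2})$.

Now $H=H_2+O(|Y|^3)$, and $\arg(\mu^2\alpha\beta)\equiv\pi/2-\tilde\theta_i\pmod{2\pi}$. Therefore
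$$H=-3\kappa^2|\alpha\beta|\big(\sin\tilde\theta_i+o(1)\big)\quad\text{for }|t-T/2|\le1.\tag{19}$$

Let $\chi$ be a smooth function that rises from $0$ to $1$ on $[T/2,T/2+1]$. Let it return to $0$ on a unit interval lying $k^2$ units inside the central gap. On the latter interval $H=O(e^{-ck^2})$ by (10).

Define $u_s$ by $u_s(t+s\chi(t))=u(t)$. By (5),
$$\frac{d}{ds}E_\varepsilon(u_s)\Big|_{s=0}=\frac12\int(\varepsilon^2u^2-u'^2)\chi'-\int p\chi\,(g(u))'.$$
Write $F=g(u)-f$. Then $(g(u))'=F'+O(\varepsilon)$, and (3)–(5) give $(p'w'+\frac12w^2)'=-p'F+O(\varepsilon^2)$. Two integrations by parts yield
$$-\int p\chi\,(g(u))'=\int\chi'\big(pF+p'w'+\tfrac12w^2\big)+O(\varepsilon|\operatorname{supp}\chi|).$$
The error is $O(\delta)$ by (15), and $F=h(u)+O(\delta)$ on the support of $\chi'$. Since $T=O(k)$, the errors $\delta$ and $e^{-ck^2}$ are $o(|\alpha\beta|)$. We conclude that
$$\frac{d}{ds}E_\varepsilon(u_s)\Big|_{s=0}=-\int\chi'H+O(\delta)=3\kappa^2|\alpha\beta|\big(\sin\tilde\theta_i+o(1)\big).\tag{20}$$

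**Part IV: The minimizer is an interior point.** Translate $m_i,\dots,m_N$ by $s$. The control $u_s$ satisfies (C2) for the translated chain, and it satisfies (C3) for small $|s|$. Only the phase $\theta_i$ changes, and it increases with $s$.

Suppose that $\tilde\theta_i>1/2$. Then $\theta_i>0$, so $u_s$ is admissible for small $s<0$. Since $\tilde\theta_i\le5/4$, formula (20) shows that $u_s$ has less energy than $u$, a contradiction. The case $\tilde\theta_i<-1/2$ is symmetric.

Hence $(\tilde m_i)$ satisfies (C1). By (13), (16) and (17), the control $u$ satisfies (C2) and (C3) strictly for this chain. The admissible set thus contains an $H^1$ neighbourhood of $u$, and $u$ is a local minimum.

**Part V: The case $g(0)=f(0)$.** Now $0\in Z$. Start the walk at $a_0=0$ and omit $m_0$. The first gap begins at $t=0$, where (C3) imposes no endpoint condition. In the definition of $\theta_1$, put
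$$\tau^+(m_0):=\pi/\omega_1-\tau^-(m_1).$$
Then $|G_1|=\pi k_1/\omega_1+O(1)$. In the initial construction and in Part I, the trajectory in $G_1$ rests from $t=0$.

Only the case $i=1$ of Part III changes. Since $u,w,p$ vanish at $0$, their odd extensions satisfy (18) on the doubled gap, whose midpoint is $t=0$. With this time origin the two amplitudes are $\beta$ and $\alpha=-\beta$, which agrees with our definition of $\tau^+(m_0)$. So (19) holds near $t=0$, and (20) holds with $\chi$ rising on $[0,1]$. The phase $\theta_1$ still increases with $s$, and Part IV applies.

The case $g(0)=f(1)$ is the mirror image. If also $\bar u(1)=0$, the right chain is empty and the central gap extends to $\ell$. ∎

## 5 Size of control landscape

### 5.1 Lower bound

**Theorem 5.1.** *Under Assumptions A and B there are $c,C,\eta>0$ such that the following holds for all small $\lambda$. The functional $\hat J$ has at least $\exp(c\lambda^{-1/6})$ local minima with pairwise $L^2(0,1)$ distances at least $\eta$. Each of them satisfies*
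$$c\lambda^{2/3}\le\hat J(u)\le C\lambda^{2/3},\qquad\text{whereas}\qquad\inf\hat J\le C\lambda^{5/6}.$$

*Proof.* Fix a large $k$. Theorem 4.1 with a fixed $N$ gives $\inf\hat J\le C\varepsilon^5$.

Next take the largest available $N$ satisfying (15), so that $N\asymp1/\varepsilon$. Fix a walk of this length and one minimizer for each word. Their costs are of order $\varepsilon^5N\asymp\lambda^{2/3}$. It remains to select a separated family.

Let $u,\hat u$ be two of these minimizers, at distance less than $\eta$ in $L^2(0,1)$. For $2\le i\le N$, call the cell $W_{i-1}\cup G_i\cup W_i$ of $u$ *matched* if $|u-\hat u|\le r_0$ on it. The local energy bound makes $u-\hat u$ uniformly Hölder continuous in $t$. So each unmatched cell contributes at least $c$ to $\int|u-\hat u|^2dt$. Each point lies in at most two cells, hence at most $C\eta^2/\varepsilon\le C\eta^2N$ cells are unmatched.

Each of our controls oscillates by at least $8r_0$ on its interior windows. It oscillates by at most $3r_0$ on any part of a gap of length $O(k)$. In a matched cell, $G_i$ therefore contains no interior window of $\hat u$, and neither $W_{i-1}$ nor $W_i$ lies in a gap of $\hat u$.

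Consequently $\hat u$ has a gap $\hat G_j$ whose endpoints are within $2R$ of those of $G_i$, and it carries the same branch. Comparing lengths shows that $\hat k_j=k_i$, unless $j=1$. The correspondence $i\mapsto j$ is strictly increasing.

For small $\eta$ and large $N$, the two words thus have a common subsequence of length $N-n$, where $n=\lfloor N/50\rfloor$. A given word shares such a subsequence with at most $\binom Nn^22^n\le2^{N/2}$ words. A greedy selection among the $2^N$ words gives at least $2^{N/2}$ separated minima. ∎

### 5.2 Upper bound

**Theorem 5.2.** *Under Assumptions A and C, for all small $\lambda$ every local minimum satisfies $\hat J(u)\le C\lambda^{2/3}$, and*
$$\log\mathcal N_\eta(\lambda)\le C\eta^{-1}\lambda^{-1/6}\qquad(0<\eta\le1).$$
*If Assumption B also holds, then $\log\mathcal N_\eta(\lambda)\asymp\lambda^{-1/6}$ for each sufficiently small $\eta$.*

*Proof.* **Part I: Reduction to a local estimate.** Choose $\phi\in C^1(\mathbb R)$ with $\phi(0)=0$, $\phi'\ge c_0$ for some $c_0\in(0,1]$, and $\phi=g/g'$ outside a compact set. This is possible because $g$ is a polynomial.

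Let $\mathcal L=-\partial_t^2+\varepsilon^2d_0(\varepsilon t)$. A stationary control satisfies
$$u''=pg'(u)+\varepsilon^2u,\qquad\mathcal Lw=g(u)-f,\qquad\mathcal Lp=w.$$
Test the first equation with $\phi(u)$ and use $\int w^2=\int p(g(u)-f)$. This gives
$$2c_0E_\varepsilon\le\int_0^\ell p\psi,\qquad\psi:=g(u)-g'(u)\phi(u)-f,\tag{21}$$
where $\psi$ is bounded independently of $u$.

We claim that, for small $\varepsilon$, every local minimum satisfies
$$\int_Ip\psi\le c_0E_\varepsilon(I)+C\quad\text{for every interval }I\text{ with }1\le|I|\le2.\tag{22}$$
Summing over a partition of $[0,\ell]$ then gives $E_\varepsilon\le C/\varepsilon$, which is the cost bound.

**Part II: Proof of (22).** We use a blow-up argument of the kind common for stable solutions with small diffusion [5].

If (22) fails, there is a sequence with $\varepsilon\to0$ and $\int_Ip\psi-c_0E_\varepsilon(I)\to\infty$. We translate $I$ to start at $0$ and pass to subsequences freely. Then $P:=\sup_I|p|\to\infty$ and $E_\varepsilon(I)\le CP$. Since $\|p''\|_{L^2(I)}=o(P)$, the functions $p/P$ converge uniformly to a nonzero affine function $\Lambda$.

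Choose $c_1>0$ with $|g(s)-f(x)|\ge2c_1$ for all $x$ and all critical points $s$ of $g$. Put
$$B=\{t\in I:\Lambda\psi\ge-c_1|\Lambda|\}.$$
Then $|B|$ is bounded below, since otherwise $\int_Ip\psi$ would become negative.

By the Besicovitch covering lemma, all points $t\in B$ outside a set of measure $C/K$ satisfy
$$\int_{I\cap(t-\varrho,t+\varrho)}u'^2\le KP\varrho,\qquad|B\cap(t-\varrho,t+\varrho)|\ge\varrho/K\qquad(0<\varrho\le1).\tag{23}$$
Fix $K$ large. Choose such points $t_*$ at a fixed distance from the ends of $I$ and from any zero of $\Lambda$, with $\Lambda(t_*)\to\Lambda_*\ne0$. The functions $U(s)=u(t_*+s/\sqrt P)$ satisfy, for each fixed $S$,
$$U''=(p/P)g'(U)+o(1)U,\qquad\int_{-S}^SU'^2\le KS.$$

On any fixed interval of length $2$ where $\int U'^2\le3K$, the function $|U|$ is bounded by a constant independent of the interval. Otherwise $|U|$ would be large throughout. Since $|g'(U)|\ge c|U|$ there, $U''$ would be large and of one sign, contradicting the bound on $U'$. The functions therefore converge in $C^2_{\rm loc}(\mathbb R)$ to a solution of $U''=\Lambda_*g'(U)$ with the same bounds.

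Consider the form
$$Q(V)=\int\big(V'^2+\Lambda_*g''(U)V^2\big).$$
It is not negative definite on any three-dimensional space of compactly supported functions. Suppose it were. Choose a unit vector $V$ in that space such that, for $v(t)=V(\sqrt P(t-t_*))$, the function $g'(u)v$ is orthogonal to all solutions of $\mathcal L\zeta=0$. Then $\mathcal L^{-1}(g'(u)v)$ is supported in the convex hull of $\operatorname{supp}v$ and is $O(1/P)$. The second variation is
$$\int\Big(v'^2+(\varepsilon^2+pg''(u))v^2+|\mathcal L^{-1}(g'(u)v)|^2\Big)=\sqrt P\,\big(Q(V)+o(1)\big)<0,$$
which is impossible at a local minimum.

Hence $Q\ge0$ on functions supported outside some compact set. The derivative $U'$ solves the linearized equation, so by Sturm comparison it either vanishes identically or has no zeros near $\pm\infty$. Thus $U$ has limits $s_\pm$.

These limits are finite, because there are arbitrarily distant intervals of length $2$ on each side with $\int U'^2\le3K$. They are critical points of $g$, and $\Lambda_*g''(s_\pm)\ge0$ because $Q\ge0$ near infinity. Assumption C now gives
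$$\Lambda_*\big(g(s_\pm)-f(x)\big)\le-2c_1|\Lambda_*|\quad\text{for all }x.$$
So there is $S_0$ such that, for each fixed $S$, the rescaled set $B$ eventually misses $\{S_0\le|s|\le S\}$. By (23), $S/K\le2S_0$ for every $S$. This contradiction proves (22).

**Part III: Counting.** In the original variable, all local minima satisfy $\|u_x\|_{L^2}\le L:=C\lambda^{-1/6}$. We finish with the classical entropy count [10].

Let $n=\lceil4L/\eta\rceil$, and round $4u(j/n)/\eta$ to a nearest integer $n_j$. The step function with values $\eta n_j/4$ is within $3\eta/8$ of $u$ in $L^2$. So $\eta$-separated minima have different sequences $(n_j)$. Since $n_0=0$ and $\sum|n_{j+1}-n_j|\le2n$, there are at most $2^n\binom{3n}n\le16^n$ such sequences. The last assertion of the theorem follows from Theorem 5.1. ∎

## 6 Examples

**A threshold at the zero target.** Let $y_d=0$, $d=y$ and $g(u)=u^3+\gamma u$. Then $u=0$ is the optimal control for every $\gamma$ and $\lambda$.

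If $\gamma\ge0$, the function $\phi=g/g'$, read as $u/3$ when $\gamma=0$, satisfies
$$\phi'=\frac{3u^4+\gamma^2}{(3u^2+\gamma)^2}\ge\frac14.$$
So (21) holds with $\psi=0$, and $u=0$ is the only stationary control for every $\lambda$.

If $\gamma<0$, Assumptions A–C hold, and $\log\mathcal N_\eta(\lambda)\asymp\lambda^{-1/6}$ for small $\eta$.

**The state equation of [6].** Let $d=y+y^3$, $g(u)=0.001u^2+\cos2\pi u$ and $y_d=-\vartheta\sin\pi x$ with $|\vartheta|\le0.09$. Then $|f|\le0.98$ and $f(0)=f(1)=0$.

We have $g'<0$ on $(0,0.49]$, $g(0)=1$ and $g(0.49)<-0.99$, so the target is reachable. Since $g$ is even, it has at least two roots.

A multiple root would satisfy $\cos2\pi u=-10^{-3}u^2$ and $\sin2\pi u=10^{-3}u/\pi$. Squaring and adding gives $31.62<|u|<31.63$. In that range $|\sin2\pi u|>0.6$, which contradicts the second equation. Thus Theorem 5.1 applies. The amplitude $\vartheta=2$ computed in [6] gives an unreachable target and is not covered.

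## 7 Concluding remarks

Under Assumptions A and B, any method that lists all minima of the control landscape, even at a fixed small resolution, has an output of size at least $\exp(c\lambda^{-1/6})$. This happens although the target is reachable, and it persists when the optimal control is zero.

Our constants come from compactness and are not explicit. The matching upper bound requires Assumption C and concerns separated minima only. In dimension $n\ge2$ the same scaling suggests the growth $\exp(c\lambda^{-n/6})$. We have not proved this, because Theorem 3.2 uses the one-dimensional structure.
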